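\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\ms}{\mu^{\star}}

\title{An elementary analysis of dual Newton ascent\\
for convex $\ell_p$-ball projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Won, Lange, and Xu project onto an $\ell_p$ ball, $p>1$, by applying Newton's
method with backtracking to a scalar dual. Their main theorem asserts quadratic
convergence and bounds the number of backtracks. We give a short, self-contained
proof based on one observation: the derivative of the dual objective is convex.
Its tangents control the iterates to the left of the solution, and its chords
control them to the right. The original bound needs one qualification, since it
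can fail when rejections of negative multipliers are counted. We prove it, with
the original constants, for all other rejections, and we give a logarithmic bound
that counts every backtrack.
\end{abstract}

\section{Introduction}

This paper concerns the convergence of Newton's method for the projection problem
\begin{equation}\label{P}\tag{P}
 \min_{\bx\in\mathbb{R}^d}\ \frac12\|\bx-\by\|_2^2
 \quad\text{subject to}\quad \|\bx\|_p\le 1,
\end{equation}
where $1<p<\infty$. Other radii reduce to this one by scaling. After changing
signs, deleting zero coordinates, and setting aside points already in the ball,
we may assume that all $y_i>0$ and that $\|\by\|_p>1$. Put $q=p/(p-1)$ and
$b=\|\by\|_q$.

Earlier solvers for \eqref{P} use nested bisection \citep{liu} or projected Newton
steps \citep{barbero}. \citet{wlx} work instead with the dual
\begin{equation}\label{D}\tag{D}
 \max_{\mu\ge0}\ g(\mu),\qquad
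 g(\mu)=\inf_{\bx}\Big\{\frac12\|\bx-\by\|_2^2
        +\frac{\mu}{p}\big(\|\bx\|_p^p-1\big)\Big\}.
\end{equation}
Their algorithm takes $\alpha\in(0,1/2)$, $\beta\in(0,1)$, and $\mu_0\in(0,b]$.
At an iterate $\mu$ it computes $\Delta=-g'(\mu)/g''(\mu)$ and examines the
\emph{trial points} $\nu=\mu+t\Delta$ for $t=1,\beta,\beta^2,\dots$. The next
iterate $\mu_+$ is the first of them to pass the Armijo test
\begin{equation}\label{armijo}
 g(\nu)-g(\mu)\ge\alpha\,g'(\mu)(\nu-\mu).
\end{equation}
A negative $\nu$ is infeasible for \eqref{D} and is rejected. (For $p>2$ this is
automatic, since then $g(\nu)=-\infty$.) An iteration that ends with $t<1$ is
called a \emph{backtrack}.

Proposition~2 of \citet{wlx} states that the iterates converge quadratically to
the solution $\ms$ of \eqref{D}, with at most
\begin{equation}\label{B}
 B=\frac{M^2L^2/m^5}{\alpha\beta\min\{1,9(1-2\alpha)^2\}}\,
   \big[g(\ms)-g(\mu_0)\big]
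\end{equation}
backtracks. The constants $M$, $m$, and $L$ are recalled in
Section~\ref{sec:constants}. Their proof, the only one we know of, estimates the
second and third derivatives of $g$ and then invokes the general analysis of
damped Newton methods in \citet[\S9.5.3]{bv}.

We replace that analysis by the tangent and chord inequalities for $g'$, which
turns out to be convex. For every $p>1$ we obtain the following.
\begin{enumerate}
\item From every $\mu_0$, the iterates converge quadratically to $\ms$.
\item From every $\mu_0$, at most $B$ iterations reject a feasible trial point.
\item If $g(\mu_0)\ge g(0)=0$, there are at most $B$ backtracks of any kind.
\end{enumerate}
The hypothesis in the third statement is absent from the original, but without it
that statement is false. We give a counterexample, as well as a different bound on
the total count that holds from every $\mu_0$.

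Section~\ref{sec:dual} shows that $g'$ is convex, and Section~\ref{sec:newton}
proves the three statements with a constant $B_0$ in place of $B$. These two
sections contain the whole convergence argument. Section~\ref{sec:count} checks
that $B_0\le B$ and presents the counterexample. Section~\ref{sec:related}
reviews related work.

\section{Convexity of dual derivative via stationarity}\label{sec:dual}

For $\mu\ge0$, the $i$th coordinate $x_i=x_i(\mu)$ of the minimizer in \eqref{D}
is the unique root in $(0,y_i]$ of
\begin{equation}\label{stat}
 x_i+\mu x_i^{p-1}=y_i .
\end{equation}
By the implicit function theorem, $x_i$ is smooth on $[0,\infty)$ and
\begin{equation}\label{xu}
 x_i'=-\frac{x_i^{p-1}}{1+u_i},\qquad\text{where}\quad
 u_i=(p-1)\mu x_i^{p-2}=(p-1)\Big(\frac{y_i}{x_i}-1\Big).
\end{equation}
When $g$ is differentiated, the terms containing $x_i'$ cancel by \eqref{stat}.
Writing $h=-g''$, we get
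\begin{equation}\label{gh}
 g'=\frac1p\Big(\sum_i x_i^p-1\Big),\qquad
 h=\sum_i w_i,\qquad w_i=\frac{x_i^{2p-2}}{1+u_i}.
\end{equation}
The second expression for $u_i$ in \eqref{xu} makes the shape of $g'$ visible.

\begin{proposition}\label{prop:convex}
The function $h$ is positive and strictly decreasing. Hence $g'$ is strictly
decreasing and convex. Its unique zero $\ms$ lies in $(0,b)$.
\end{proposition}

\begin{proof}
As $\mu$ increases, $x_i$ decreases, so $u_i$ increases and $w_i$ decreases.
We have $g'(0)>0$ because $\|\by\|_p>1$. By \eqref{stat},
$x_i(b)^{p-1}<y_i/b$. Thus $\sum_i x_i(b)^p<\sum_i(y_i/b)^q=1$, which says that
$g'(b)<0$.
\end{proof}

The rate of convergence will be expressed through
\[
 \kappa=\max_{0\le\mu\le b}\frac{-h'(\mu)}{h(\mu)}\in(0,\infty).
\]

\section{Analyzing Newton ascent via tangents and chords}\label{sec:newton}

Let $e_k=|\mu_k-\ms|$, and set
\[
 \delta=\frac25\min\{1,3(1-2\alpha)\},\qquad
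 \tau=\min\Big\{\frac{\delta}{\kappa},\sqrt{\frac{\ms}{\kappa}}\Big\},\qquad
 B_0=\frac{\kappa^2\,[g(\ms)-g(\mu_0)]}{\alpha\beta\delta^2\,h(b)}.
\]

\begin{proposition}\label{prop:main}
Let $p>1$ and $\mu_0\in[0,b]$. The iterates are well defined and stay in $[0,b]$.
\begin{enumerate}
\item[(a)] The backtracks are the first $K$ iterations, where
$0\le K\le1+\beta^{-1}\log\max\{1,\mu_0/\tau\}$. For $k>K$ the iterates increase
to $\ms$, and $e_{k+1}\le\frac12\kappa e_k^2$.
\item[(b)] There is an integer $n\le B_0$ such that, for every $k\ge n$, we have
$\kappa e_k\le1$ and iteration $k$ accepts its first nonnegative trial point.
\item[(c)] If $g(\mu_0)\ge0$, then $K\le n$, and $e_{k+1}\le\frac58\kappa e_k^2$
for every $k\ge n$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first study one iteration from $\mu\in[0,b]$, writing $e=|\mu-\ms|$.

\medskip\noindent\emph{Tangents.}
Convexity gives $g'(s)\ge g'(\mu)-h(\mu)(s-\mu)$. At $s=\ms$ this reads
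\begin{equation}\label{left}
 \mu+\Delta\le\ms .
\end{equation}
Suppose $\mu\le\ms$, so that $\Delta\ge0$. Integrating the tangent inequality over
$[\mu,\mu+\Delta]$ gives $g(\mu+\Delta)-g(\mu)\ge\frac12g'(\mu)\Delta$. The full
step is therefore accepted, and $\mu\le\mu_+\le\ms$. For $\mu\le s\le\ms$ we have
$h(s)/h(\mu)\ge\exp[-\kappa(s-\mu)]\ge1-\kappa(s-\mu)$, so
\begin{equation}\label{step}
 \Delta=\int_\mu^{\ms}\frac{h(s)}{h(\mu)}\,ds\ \ge\ \ell-\frac{\kappa\ell^2}{2}
 \qquad\text{for all }\ell\in[0,e].
\end{equation}

\medskip\noindent\emph{Chords.}
Suppose $\mu>\ms$. Put $a=-g'(\mu)=h(\mu)|\Delta|$ and $R(\nu)=g'(\nu)+a$.
The function $R$ is convex and vanishes at $\mu$, so for $0\le\nu<\mu$,
\begin{equation}\label{chord}
 \int_\nu^\mu R(s)\,ds\le\tfrac12(\mu-\nu)R(\nu).
\end{equation}
Hence $g(\nu)-g(\mu)=\int_\nu^\mu(a-R)\ge(\mu-\nu)[a-\frac12R(\nu)]$, and
\begin{equation}\label{pass}
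 \nu\text{ passes \eqref{armijo} whenever }R(\nu)\le2(1-\alpha)a .
\end{equation}
Every $\nu\in[\ms,\mu)$ passes, because there $R(\nu)\le a$. So the line search
terminates, and all rejected points lie to the left of $\ms$. Since also
$|\Delta|\ge e$ by \eqref{left},
\begin{equation}\label{contract}
 \mu-\mu_+\ge\beta e .
\end{equation}

\medskip\noindent\emph{Chords near the solution.}
Suppose $\ms<\mu\le\ms+\delta/\kappa$. Integrating $-h'\le\kappa h$ over $[s,\mu]$
gives $h(s)\le h(\mu)+\kappa R(s)$. Integrating again and using \eqref{chord},
we obtain
\begin{equation}\label{R}
 \big[1-\tfrac12\kappa(\mu-\nu)\big]R(\nu)\le h(\mu)(\mu-\nu),
 \qquad 0\le\nu<\mu .
\end{equation}
At $\nu=\ms$ this is $(1-\frac12\kappa e)|\Delta|\le e$. As $\kappa e\le2/5$,
\begin{equation}\label{over}
 |\Delta|\le\tfrac54e
 \qquad\text{and}\qquad
 \ms-(\mu+\Delta)=|\Delta|-e\le\tfrac58\kappa e^2 .
\end{equation}
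Thus $z=\frac12\kappa|\Delta|$ is at most $\frac14\min\{1,3(1-2\alpha)\}$. For
each nonnegative $\nu\in[\mu+\Delta,\mu)$, inequality \eqref{R} now gives
\[
 R(\nu)\le\frac{a}{1-z}\le\big(1+\tfrac43z\big)a\le2(1-\alpha)a,
\]
so $\nu$ passes by \eqref{pass}. In particular, the full step is accepted if
$\mu+\Delta\ge0$. This is the case when $e\le\tau$, by \eqref{over}. It is also
the case when $g(\mu)\ge0=g(0)$, because then $\nu=0$ does not pass.

\medskip\noindent\emph{Counting.}
By \eqref{left}, a full step ends in $[0,\ms]$. From there on, all steps are full
and the iterates increase within $[0,\ms]$. So if iteration $k$ is a backtrack,
then all earlier ones are backtracks and $\mu_0,\dots,\mu_k>\ms$. In that case
\eqref{contract} gives
\[
 \tau<e_k\le(1-\beta)^ke_0\le\mu_0\exp(-\beta k),
\]
which bounds $K$. The increasing iterates have a limit. Their increments
$g'(\mu_k)/h(\mu_k)$ tend to zero, so the limit is $\ms$. Taking $\ell=e$ in
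\eqref{step} completes (a).

Let $J=[\ms-1/\kappa,\ \ms+\delta/\kappa]$. By \eqref{left} and \eqref{over}, the
iterates never leave $J$ once they enter it. Outside $J$ we have
$|\Delta|\ge\delta/\kappa$ and $|\mu_+-\mu|\ge\beta\delta/\kappa$. On the left
this follows from \eqref{step} with $\ell=1/\kappa$, and on the right from
\eqref{left} and \eqref{contract}. By \eqref{armijo}, each iteration that starts
outside $J$ raises $g$ by at least
\[
 \alpha h(\mu)\,|\Delta|\,|\mu_+-\mu|\ge\alpha\beta\delta^2h(b)/\kappa^2 .
\]
Hence the first index $n$ with $\mu_n\in J$ is at most $B_0$. No feasible trial
point is rejected from within $J$, so (b) holds. If $g(\mu_0)\ge0$, then
$g(\mu_k)\ge0$ for all $k$, and every step from within $J$ is full. Now
\eqref{step} and \eqref{over} give (c).
\end{proof}

\section{Comparing backtrack bounds}\label{sec:count}

Two tasks remain: to express our bound in the constants of \eqref{B}, and to show
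that (c) needs a hypothesis. Both use the following consequence of \eqref{xu} and
\eqref{gh}:
\begin{equation}\label{logder}
 -\frac{w_i'}{w_i}=x_i^{p-2}\,\frac{3(p-1)+(2p-1)u_i}{(1+u_i)^2}.
\end{equation}

\subsection{The original constants}\label{sec:constants}

With $\xi_i=x_i(b)$, the constants of \citet{wlx} are
\[
 M=\sum_i y_i^{2p-2},\qquad
 m=\sum_i\frac{\xi_i^{2p-2}}{1+b(p-1)y_i^{p-2}},\qquad
 L=(p-1)\sum_i(2M_i+bN_i),
\]
where $M_i=\max\{\xi_i^{3p-4},y_i^{3p-4}\}$ and
$N_i=\max\{\xi_i^{3p-6},y_i^{3p-6}\}$.

\begin{proposition}\label{prop:constants}
For every $p>1$ we have $B_0\le\frac{25}{27}B$.
\end{proposition}

\begin{proof}
Put $Q=\kappa^2m^3/[h(b)L^2]$. It suffices to show that $Q\,(m/M)^2\le4/27$.
H\"older's inequality gives $\sum_iy_i^p\le(bM)^{p/(2p-1)}$. The left side exceeds
$1$, so $\sum_iy_i^p\le bM$. Let
$\rho=\max_{0\le s\le1}s^{p-1}(1-s)=(p-1)^{p-1}/p^p$. By \eqref{stat},
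\[
 bm\le\sum_i\xi_i^{p-1}(y_i-\xi_i)\le\rho\sum_iy_i^p\le\rho\,bM .
\]
Thus $m/M\le\rho$.

\medskip\noindent\emph{Case $p\ge2$.}
Here $\rho\le1/4$, and $h(b)\ge m$ because $\xi_i\le y_i$. By \eqref{logder},
$-h'\le3(p-1)\sum_iy_i^{3p-4}\le\frac32L$. Hence $\kappa\le3L/(2m)$, so $Q\le9/4$
and $Q\rho^2\le9/64<4/27$.

\medskip\noindent\emph{Case $1<p<2$.}
The weighted arithmetic--geometric mean inequality gives
$(p-1)^{p-1}p^{2-p}\le(p-1)^2+(2-p)p=1$, that is, $\rho\le p^{-2}$. Put
$A=\max_i\xi_i^{p-2}$ and $V=2bA/q$. We claim that
\begin{equation}\label{four}
 \kappa\le\frac{p^3A}{2},\qquad L\ge\frac{pVA^2}{2},\qquad
 \frac{m}{h(b)}\le1+V,\qquad m\le\frac{AV^2}{(1+V)^2}.
\end{equation}
For the first bound, note that $x_i^{p-2}\le A$ on $[0,b]$. The numerator in
\eqref{logder} is at most $\frac12p^3(1+2u_i)$, because $2p-1\le p^3$ and
$p^3=[\frac12+\frac12+(p-1)]^3\ge\frac{27}{4}(p-1)$. The second bound is
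$L\ge(p-1)bA^3$. The third follows from $u_i(b)\le(p-1)bA\le V$. For the fourth,
\eqref{stat} and Bernoulli's inequality with exponent $q/2>1$ give
\[
 1=\sum_i\Big(\frac{y_i}{b}\Big)^q
 \ge\Big(1+\frac1{bA}\Big)^q\sum_i\xi_i^p
 \ge\Big(1+\frac1V\Big)^2\sum_i\xi_i^p ,
\]
and $m\le A\sum_i\xi_i^p$. Substituting \eqref{four} into $Q$ yields
$Q\rho^2\le V^2/(1+V)^3\le4/27$.
\end{proof}

Propositions \ref{prop:main} and \ref{prop:constants} establish the three
statements of the introduction.

\subsection{Negative trial points}

When $\by$ is barely outside the ball, $\ms$ is so small that even a slight
overshoot makes the multiplier negative.

\begin{proposition}\label{prop:example}
Fix $p>2$, $\alpha$, and $\beta$. Take $d=1$, $y=1+\epsilon^3$, and
$\mu_0=\epsilon$. As $\epsilon\downarrow0$, we have $B\to0$ while $K\to\infty$.
\end{proposition}

\begin{proof}
Since $x(\ms)=1$, equation \eqref{stat} gives $\ms=\epsilon^3$. The constants $M$,
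$m$, and $L$ have finite positive limits. Moreover
$g(\ms)-g(\mu_0)\le M\epsilon^2/2$, because $h\le h(0)=M$. Thus $B\to0$.

By \eqref{gh} and \eqref{logder}, $h\to1$ and $h'\to-3(p-1)$ uniformly on
$[0,\epsilon]$. Fix $k$, and suppose that $\mu_k\le\epsilon$ and
$\mu_k\sim c\epsilon$ with $c>0$. By Taylor's theorem, for some
$\zeta\in(\ms,\mu_k)$,
\[
 \mu_k+\Delta=\ms+\frac{h'(\zeta)}{2h(\mu_k)}(\mu_k-\ms)^2
 \sim-\tfrac32(p-1)c^2\epsilon^2 .
\]
For small $\epsilon$ this point is negative and is rejected. The next trial point
is asymptotic to $(1-\beta)c\epsilon$. It lies in $(\ms,\mu_k)$, so it is accepted
by \eqref{pass}. By induction, any fixed number of initial iterations are
backtracks once $\epsilon$ is small enough.
\end{proof}

\section{Related work}\label{sec:related}

\subsection{Analysis of Won, Lange, and Xu}

The algorithm, the interval $[0,b]$, and the formulas for $x_i'$, $g'$, and $g''$
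are taken from \citet{wlx}; we rederived the facts about them that we use. The
theorem of \citet[\S9.5.3]{bv} on which their proof rests requires the initial
level set to be closed and to lie in an open domain. With domain $(0,\infty)$,
this means $g(\mu_0)>0$. Proposition~\ref{prop:main}(c) therefore covers every
starting point to which that theorem applies. Our last step, dividing the initial
gap by a guaranteed gain, is the standard one and appears there too.

The same theorem requires $m\le h$ and $|g'''|\le L$, and neither inequality holds
on $[0,b]$ in general. For $p<2$ one has $m>h(b)$. For $p>2$ and $d=1$, formula
\eqref{logder} gives
\[
 g'''(0)=3(p-1)y^{3p-4}>(p-1)\big(2y^{3p-4}+y^{3p-5}\big)=L .
\]
This is why Proposition~\ref{prop:constants} takes a calculation rather than a
direct substitution.

\subsection{Monotone Newton methods}

That Newton's method converges monotonically on a convex monotone equation is
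classical; see \citet{or}. \citet{wlx} use this principle for the inner equation
\eqref{stat}, though not for the outer equation $g'(\mu)=0$. Closest to our
approach is \citet{fgh}, who treat epigraphical and level-set projections through
a scalar dual. They prove convergence of a full-step Newton method under a
hypothesis that corresponds to convexity of $g'$, and they apply it to the
$\ell_1$ ball. Proposition~\ref{prop:convex} supplies this convexity for every
$p>1$. Reading the gain of a Newton step as an area under the derivative is an
idea of \citet{bl}. The inequality $|g'''|\le\kappa|g''|$ is the variant of
self-concordance used by \citet{bach} and developed by \citet{st}.

\section{Discussion}

Convexity of $g'$ explains the behavior of dual Newton ascent for all $p>1$ at
once. Backtracking occurs only to the right of the solution and ends with the
first full step. After that step the iterates rise to the solution at a quadratic
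rate. In particular, the line search can be dropped altogether by starting at
$\mu_0=0$, where $\bx(0)=\by$ is known in closed form.

\end{document}
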